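# Melted colors and the non-concave entropic complexity of random graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic complexity counts the clusters of solutions of a constraint satisfaction problem according to their size. It is usually computed by a Legendre transform, which presupposes that it is concave. We prove that concavity fails for the coloring of Erdős–Rényi graphs with a large number $q$ of colors, clusters being connected components under local moves. At edge density $(q-\frac12-A)\ln q$, with $A>0$ fixed, we find the limit shape of the complexity as $q\to\infty$, on the scale $(\ln q)/q$. For $A>1/4$ it consists of strictly convex arcs, each preceded by a jump. Each arc corresponds to the melting of one more color class. Concavity also fails at density $\xi q\ln q$, for every fixed $\xi\in[4/5,1)$ and large $q$.

---

The solutions of a random constraint satisfaction problem near its threshold split into many clusters of different sizes. A standard example is the proper $q$-coloring of the random graph $G$ on $N$ nodes with edge probability $2\alpha/N$. Mézard, Palassini and Rivoire [1] described its clusters by an *entropic complexity* $\Sigma_s(s)$: about $e^{N\Sigma_s(s)}$ clusters contain about $e^{Ns}$ colorings each. They computed the potential $\phi(x)=N^{-1}\ln\sum_{\mathcal C}|\mathcal C|^x$ by the cavity method, and recovered $\Sigma_s$ by a Legendre transform.

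This construction underlies the accepted phase diagram of the problem [2,3]. For large $q$, very near the threshold, it gives the concave curve of the random-subcube model [4]. On the rigorous side, the colorability threshold is $(q-\frac12)\ln q+O(1)$ [5,6]. Above about half this density, typical colorings lie in small, frozen clusters [7,8], whose size determines the condensation transition [9]. These results leave the distribution of cluster sizes undetermined.

In this Letter we ask whether the entropic complexity is concave. If it is not, even an exact potential returns only its concave envelope. We find that it is not, and we compute the curve that takes its place.

Throughout, "coloring" means proper coloring, and "w.h.p." means with probability tending to one as $N\to\infty$ at fixed $q$. A *cluster* is a connected component of the set of colorings under moves that change at most $\ell$ nodes. Our results hold for any $\ell=\ell(N)$ with $1\le\ell\le N/q$, so they cover both single-node moves and extensive separation.

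Put $L=\ln q$ and $n=N/q$. Until the generalizations at the end, we fix $A>0$ and take
$$\alpha=(q-\tfrac12-A)L. \tag{1}$$
For non-integer $A$ and large $q$, this means that $q$ exceeds the chromatic number by $\lfloor A\rfloor$ [6]. The rescaled internal entropy of a cluster is $u(\mathcal C)=(nL)^{-1}\ln|\mathcal C|$. Define $I(0)=0$ and, for $j=0,1,2,\dots$,
$$I(u)=j+\Big(\tfrac12+\sqrt{u-j/4}\Big)^2,\qquad \frac j4<u\le\frac{j+1}4. \tag{2}$$

**Theorem 1.** *Fix $A>0$, $u\ge0$ and $\delta>0$. Let $\epsilon>0$ be sufficiently small, let $q\ge q_0(A,u,\delta,\epsilon)$, and let $\mathcal N$ be the number of clusters with $|u(\mathcal C)-u|\le\epsilon$ at density (1). If $I(u)<A$, then w.h.p.*
$$\Big|\frac{\ln\mathcal N}{nL}-\big(A-I(u)\big)\Big|\le\delta .$$
*If $I(u)>A$, then w.h.p. $\mathcal N=0$.*

The limit shape $A-I(u)$ drops by $1/4$ just after each multiple of $1/4$, and is strictly convex in between. When $A>1/4$, three points on the first arc show that no concave function describes the cluster counts at any fixed, sufficiently large $q$.

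The mechanism breaks the symmetry between colors. Let $\theta_a n$ be the size of class $a$ in a coloring $\sigma$, and set
$$V(\sigma)=\sum_a(1-\theta_a)^2,\qquad F(\sigma)=\sum_a g(\theta_a),\qquad g(\theta)=\big(\tfrac12-\theta\big)_+^2 .$$
An imbalance costs an entropy $nLV$. However, a class of less than half the usual size *melts*: it can absorb nodes from the other classes in about $e^{nLg(\theta_a)}$ ways. On this scale, melting is the only source of internal entropy.

**Theorem 2.** *Fix $A,\epsilon>0$. For large $q$, at density (1), w.h.p. every cluster satisfies*
$$\big|u(\mathcal C)-\max_{\sigma\in\mathcal C}F(\sigma)\big|\le\epsilon .$$

We first prove Theorem 2. We then find the threshold for colorings with a small class, and deduce Theorem 1.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$, taken after $N\to\infty$. Constants may depend on the fixed parameters. In exponential estimates we absorb factors polynomial in $N$ or depending only on $q$. We often use
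$$r\ln(e/r)\le\beta r+e^{-\beta},\qquad \mathbb P(X\ge k)\le(e\,\mathbb EX/k)^k. \tag{3}$$
The first inequality holds for $r\ge0$ and real $\beta$. The second holds for sums of independent $[0,1]$-valued variables.

***Melting a color class –*** Let $G_M$ be the multigraph whose $M$ edges are independent uniform ordered pairs of nodes. For $M=O(N)$ it is simple with probability bounded away from zero. Statements that hold w.h.p. in $G_M$ whenever $M/N\to\alpha$ therefore hold w.h.p. in $G$.

A given assignment is a coloring of $G_M$ with probability $(1-1/q-V/q^2)^M$. Also $L+\alpha\ln(1-1/q)=(A+o(1))L/q$. By Markov's inequality, for each fixed $v\ge0$, w.h.p.
$$\#\{\text{colorings with }V\ge v\}\le e^{nL[A-v+o(1)]}. \tag{4}$$
We may thus assume that all colorings have $V\le A+1$. Then every $\theta_a$ is $O(1)$, and only $O(1)$ of them are below $1/2$.

The next lemma counts the outcomes of the greedy construction of independent sets [10].

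**Lemma 1.** *W.h.p. the following hold.*

*(i) Every independent set of $\theta n$ nodes has at most*
$$q\exp\{nL[g(\theta)-g(\theta+y)]+yn\ln(2eL/y)\}$$
*independent supersets of $(\theta+y)n$ nodes.*

*(ii) Every coloring $\sigma$ is connected by single-node moves to at least $e^{nL[F(\sigma)-o(1)]}$ colorings.*

*Proof.* For a set $S$ of $tn$ nodes, let $W(S)$ count the nodes outside $S$ with no neighbor in $S$. For $t\le1/2$ this variable is binomial with mean $(1+o(1))nq^{1-2t}$, and there are at most $e^{nL}$ such sets.

By (3), $W(S)$ exceeds $Lnq^{1-2t}$ with probability at most $(3/L)^{nL}$. Put $t_0=\frac12-(\ln L)/L$. For $t\le t_0$, Chernoff's bound shows that $W(S)<\frac12nq^{1-2t}$ has probability at most $e^{-nL^2/10}$. Since $W$ decreases as $S$ grows, w.h.p.
$$W(S)\le2Lnq^{(1-2t)_+}\ \text{ for all }S,\qquad W(S)\ge\tfrac12nq^{1-2t}\ \text{ whenever }t\le t_0 .$$

For (i), add the nodes one at a time and multiply the upper bounds. Then use $-g'(t)=(1-2t)_+$ and divide by $(yn)!\ge(yn/e)^{yn}$.

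For (ii), fill each of the $O(1)$ classes smaller than $t_0n$ up to that size, one node at a time, never taking a node from one of these classes. This restriction excludes $O(n)$ nodes, so a class of current size $tn$ has at least $\frac14nq^{1-2t}$ choices. If class $a$ receives $y_an$ nodes, each outcome arises in at most $\prod_a(y_an)!\le\prod_an^{y_an}$ ways. Since $g(t_0)=o(1)$, the claim follows. ∎

Part (ii) is the lower bound in Theorem 2.

***Counting pairs at a given distance –*** An unused color allows whole classes to be exchanged, so distances must be measured modulo permutations of the colors. Let $nD(\sigma,\tau)$ be the least Hamming distance from $\sigma$ to a relabeling of $\tau$. This is a pseudometric. Call the pair *aligned* if no relabeling is needed to attain the minimum.

Write $nR_{ab}=|\sigma^{-1}(a)\cap\tau^{-1}(b)|$. The row sums of $R$ are $\theta_a$. Denote its column sums by $\theta'_b$, and put $V=V(\sigma)$, $V'=V(\tau)$. For an aligned pair, $D=\sum_{a\ne b}R_{ab}$. Set
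$$\Lambda=\frac\alpha q,\qquad T=\sum_{a,b}R_{ab}\Big(\frac{\theta_a+\theta'_b}2-R_{ab}\Big).$$

At most $\exp\{n[qL+\sum R_{ab}\ln(1/R_{ab})]\}$ pairs of assignments have overlap $R$. Up to a factor independent of $N$, both are colorings of $G$ with probability at most
$$\exp\Big\{-n\Lambda\Big[\sum\theta_a^2+\sum\theta_b'^2-\sum R_{ab}^2\Big]\Big\}=\exp\Big\{-n\Lambda\Big[q+\frac{V+V'}2+T\Big]\Big\}.$$

We transfer the diagonal terms to the other entries. The term $(a,a)$ of $T$ equals $\frac12R_{aa}\sum_{b\ne a}(R_{ab}+R_{ba})$. Moreover, $\sum_aR_{aa}\ln(1/R_{aa})\le\sum_a(1-R_{aa})=\sum_{a\ne b}R_{ab}$. The expected number of pairs of colorings with overlap $R$ is therefore at most $e^{n\Phi}$, where
$$\Phi=qL-\alpha-\frac\Lambda2(V+V')+\sum_{a\ne b}R_{ab}\Big[\ln\frac e{R_{ab}}-\Lambda t_{ab}\Big], \tag{5}$$
$$t_{ab}=\tfrac12(\theta_a+\theta'_b+R_{aa}+R_{bb})-R_{ab}.$$
This bound holds at any density.

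Given a small $\eta>0$, call a color $c$ *quiet* if $R_{cc}\ge1-\eta$ and $\theta_c,\theta'_c\le1+\eta$. The other colors are *active*, and form a set $J$. For an active color, one of $|\theta_c-1|$, $|\theta'_c-1|$ and $\theta_c-R_{cc}$ exceeds $\eta/2$. Hence an aligned pair has
$$|J|\le4(V+V')/\eta^2+2D/\eta. \tag{6}$$

The off-diagonal entries of an aligned pair are of three types.

| Type | Colors $a,b$ | Number of entries, at most | Lower bound on $t_{ab}$ |
|---|---|---|---|
| 0 | both quiet | $q^2$ | $2-4\eta$ |
| 1 | exactly one active | $2q\lvert J\rvert$ | $1-3\eta+\vartheta/2$ |
| 2 | both active | $\lvert J\rvert^2$ | $(\theta_a+\theta'_b)/3$ |

Here $\vartheta=\theta_a$ if $a$ is active, and $\vartheta=\theta'_b$ if $b$ is active. The first two bounds follow from $R_{ab}\le2\eta$. For the third, alignment gives $R_{ab}\le R_{aa}+R_{bb}$, and hence also $3R_{ab}\le\theta_a+\theta'_b$.

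Now take $\eta=e^{-\sqrt L}$. Let $D_0$ be the sum of the entries of type 0, and put $D_1=D-D_0$. Record the arrivals in quiet classes by
$$P=\{(v,\tau_v):\ \tau_v\ne\sigma_v,\ \tau_v\text{ quiet}\}.$$
Let $\deg_c(v)$ be the number of neighbors of $v$ in $\sigma^{-1}(c)$.

**Lemma 2.** *W.h.p. all aligned pairs of colorings with $D\le L^2$ satisfy the following.*

*(i) $|J|\le e^{3\sqrt L}$, $D=O(L)$ and $D_1=O(1)$.*

*(ii) $\sum_{(v,c)\in P}\deg_c(v)\le nL^{2/3}$.*

*(iii) For each $\sigma$, the set $P$ takes at most $e^{o(nL)}$ values.*

*Proof.* (i) The bound on $|J|$ follows from (6). Apply the first inequality of (3) to the terms of (5), with $\beta=2L-2$, $1.1L$ and $0.1L$ for types 0, 1 and 2. The terms $e^{-\beta}$ sum to $O(1)$.

The coefficient $\beta-\Lambda t_{ab}$ of $R_{ab}$ is at most $-1$ for type 0. For the other types it is at most $-0.1L$, unless $\theta_a<1/2$ or $\theta'_b<1/2$. These exceptional entries have total mass $O(1)$. Since $qL-\alpha=O(L)$,
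$$\Phi\le O(L)-D_0-0.1\,LD_1 .$$
Markov's inequality gives (i). We also see that the expected number of pairs under consideration is $e^{O(nL)}$.

(ii) Condition on $\sigma$ and $\tau$ being colorings. The permitted edges remain independent, each with probability at most $2L/n$. An edge counted in (ii) joins a node that entered a quiet class to a node that left that class. There are at most $L^2n\cdot2\eta n$ such pairs of nodes, and each edge is counted at most twice. By (3), the bound fails with probability at most
$$(8e\eta L^{7/3})^{nL^{2/3}/2}\le e^{-nL^{7/6}/3}.$$
This beats the factor $e^{O(nL)}$.

(iii) Condition on $\sigma$ alone being a coloring. Let $S=\sum L^{-\deg_c(v)}$, summed over the pairs $(v,c)$ with $c\ne\sigma_v$ and $\theta_c\ge1-\eta$. Each term has mean at most $e^{-2\Lambda(1-1/L)(1-\eta)}=O(q^{-2})$, so $\mathbb ES=O(n)$.

The terms with $\sigma_v<c$ depend on disjoint sets of edges, and so do those with $\sigma_v>c$. By (3), each of these two subsums exceeds $nL/\sqrt{\ln L}$ with probability at most $e^{-nL\sqrt{\ln L}/2}$. The expected number of colorings is $e^{O(nL)}$. Thus w.h.p. $S=o(nL)$ for every coloring.

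The number of sets $P$ satisfying (ii) is then at most
$$L^{nL^{2/3}}\prod_{(v,c)}\big(1+L^{-\deg_c(v)}\big)\le L^{nL^{2/3}}e^{S}=e^{o(nL)}.\qquad∎$$

***Counting the solutions in a cluster –*** We now undo the melting. Each coloring is reduced to a *skeleton* by sending the absorbed nodes back to their original classes. A cluster has few skeletons.

**Lemma 3.** *W.h.p. every cluster $\mathcal C$ can be partitioned into $e^{o(nL)}$ families with the following property. Each family has a skeleton $\tau^*\in\mathcal C$ such that, for every $f\ge0$, the number of its members with $F\ge f$ is at most*
$$e^{nL[F(\tau^*)-f+o(1)]}. \tag{7}$$

*Proof.* Fix $\sigma\in\mathcal C$. A move changes $D(\sigma,\cdot)$ by at most one. Lemma 2(i) excludes all distances between $O(L)$ and $L^2$, so every $\tau\in\mathcal C$ has $D(\sigma,\tau)=O(L)$.

Group the members of $\mathcal C$ by a permutation that aligns them with $\sigma$, and by their active set $J$. There are at most $q!\,2^q$ groups. Within a group we work with the aligned labels, and undo the permutation at the end.

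For a given $\tau$, let $X$ consist of $\sigma^{-1}(J)$ together with, for each $(v,c)\in P$, the neighbors of $v$ in $\sigma^{-1}(c)$. By Lemma 2, $|X|\le ne^{O(\sqrt L)}$. Define $\tau^*$ from $\tau$ by restoring the color $\sigma_w$ at every node $w\notin X$ with $\tau_w\in J$.

These restorations can be made one at a time. Indeed, the color $c=\sigma_w$ is quiet. At every stage, a node $v$ of color $c$ has either $\sigma_v=c$ or $(v,c)\in P$. In the first case $v$ is not adjacent to $w$, because $\sigma$ is a coloring. In the second case it is not adjacent to $w$, because $w\notin X$. Thus $\tau^*$ lies in the cluster of $\tau$.

Given $J$ and $P$, the set $X$ is determined. To specify $\tau^*$, it remains to list the nodes of $X$ that receive a new, active color, together with those colors. This is a choice of at most $D_1n=O(n)$ elements of $X\times J$, which can be made in $e^{O(n\sqrt L)}$ ways. By Lemma 2(iii), there are $e^{o(nL)}$ skeletons. Let a family consist of the members of one group that share a skeleton.

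A member $\tau$ of a family is determined by its active classes. They are independent supersets of the active classes of $\tau^*$, with increments $y_an$ satisfying $\sum_ay_a\le D_1=O(1)$. Apply Lemma 1(i) to each of them. The error terms are negligible, because (3) with $\beta=3\sqrt L$ gives
$$\sum_{a\in J}y_a\ln(2eL/y_a)=O(\sqrt L).$$
Quiet classes contribute nothing to $F(\tau)$ or $F(\tau^*)$, so the main terms sum to $nL[F(\tau^*)-F(\tau)]$. Summing over the polynomially many vectors $(y_a)$ gives (7). ∎

Taking $f=0$ completes the proof of Theorem 2. ∎

***Finding unbalanced colorings –*** We next show that the first moment (4) correctly predicts how small a class can be.

**Theorem 3.** *Fix $A>0$ and $\theta\in(0,1)$, and let $q$ be large. At density (1), w.h.p. $G$ has a coloring with a class of at most $\theta n$ nodes if $A>(1-\theta)^2$, and has none if $A<(1-\theta)^2$.*

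This also solves a case of the distance problem introduced in [1]. For $A<1$, the solution farthest from a monochromatic reference configuration is at distance $N-(1-\sqrt A+o(1))n$.

*Proof.* The second assertion follows from (4). For the first we use the second moment method, as in [5,6], with balancing weights in the spirit of [11]. Call a coloring *admissible* if class 1 has at most $\theta n$ nodes.

Put $\theta_1=\theta$, $\theta_a=1+(1-\theta)/(q-1)$ for $a\ge2$, and $\pi_a=\theta_a/q$. The hypothesis is a strict inequality, so we may decrease $A$ and $\theta$ slightly and add boundedly many nodes. We may therefore assume that the numbers $\pi_aN$ are integers.

Define
$$\kappa=\frac{1-\pi_1-\pi_2}{1-2\pi_1},\qquad \lambda^2=\frac1{\kappa(1-\pi_1)}.$$
Both are $1+O(1/q)$. Let $\lambda_1=\kappa\lambda$, let $\lambda_a=\lambda$ for $a\ge2$, and put $w_{ab}=\lambda_a\lambda_b\mathbf 1_{a\ne b}$. These choices give $\sum_bw_{ab}\pi_b=1$ for every $a$.

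In $G_M$ with $M=\lfloor\alpha N\rfloor$, let
$$Z=\sum_\sigma\ \prod_{\text{edges }(v,v')}w_{\sigma_v\sigma_{v'}},$$
where $\sigma$ runs over the assignments with frequencies $\pi$. Then
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E\,Q(\rho)^M,\qquad Q(\rho)=\operatorname{tr}(\rho^{\mathsf T}w\rho w),$$
where $\rho=R/q$ is the overlap of two independent uniform assignments with frequencies $\pi$. Let $K(\rho)=2H(\pi)-H(\rho)$, with $H$ the Shannon entropy. We claim that, for some $\gamma>0$ independent of $N$ and $\rho$,
$$\alpha\ln Q(\rho)\le(1-\gamma)K(\rho). \tag{8}$$

Call an entry *heavy* if $R_{ab}>1-3/L$, and let $h$ be the number of heavy entries. They lie in distinct rows and columns, and avoid row and column 1. Below, $\|\cdot\|^2$ denotes the sum of the squared entries.

*Case 1: $h\le0.9q$.* Put $\bar R_{ab}=\theta_a\theta_b/q$ and $\Delta=R-\bar R$. The rows and columns of $\Delta$ sum to zero, so
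$$Q=1+q^{-2}\operatorname{tr}(\Delta^{\mathsf T}w\Delta w).$$
The compression of $w$ to the zero-sum vectors has operator norm at most $(\lambda_1-\lambda)^2+\max_a\lambda_a^2=1+O(1/q)$. Therefore
$$q\alpha\ln Q\le(L+o(1))\|\Delta\|^2 .$$

On the other hand, $qK=\sum\psi(R_{ab},\bar R_{ab})$, where $\psi(r,\bar r)=r\ln(r/\bar r)-r+\bar r$. We estimate the terms $\chi_{ab}=\psi(R_{ab},\bar R_{ab})-(L+0.05)\Delta_{ab}^2$.

- The ratio $\psi(r,\bar r)/(r-\bar r)^2=\int_0^1\frac{(1-z)\,dz}{\bar r+z(r-\bar r)}$ decreases in $r$. For $r=1-3/L$ and $\bar r=\bar R_{ab}$ it is at least $L+2-o(1)$. Thus $\chi_{ab}\ge0$ for all non-heavy entries.
- A heavy entry has $\chi_{ab}\ge-1.05-o(1)$.
- There are $h(2q-3-h)$ non-heavy entries with $a,b\ge2$ that share a row or column with a heavy entry. Their total mass is at most $8h/L$. Hence at least $(1.1-o(1))hq$ of them are at most $1/(q\sqrt L)$, and each of these has $\chi_{ab}=(1-o(1))/q$.

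It follows that $\sum\chi_{ab}\ge0$. Thus $qK\ge(L+0.05)\|\Delta\|^2$, which gives (8).

*Case 2: $h>0.9q$.* Permute the columns $2,\dots,q$ so that the heavy entries are diagonal. This changes neither $Q$ nor $K$.

We first remove the weights. Draw $(a,b)$ and $(a',b')$ independently from $\rho$. Let $\mathcal E=\{a\ne a',\,b\ne b'\}$, and let $\nu$ count the 1's among the four indices. Then $Q=\lambda^4\,\mathbb E[\kappa^\nu\mathbf 1_{\mathcal E}]$ and $\mathbb E[\nu\mathbf 1_{\mathcal E}]=4\pi_1+O(q^{-2})$. Hence
$$Q=\lambda^4\big[1-2\|\pi\|^2+\|\rho\|^2-4\pi_1(1-\kappa)+O(q^{-3})\big].$$
Comparing with $Q(\pi\pi^{\mathsf T})=1$, we get
$$\ln Q=\ln\frac{1-2\|\pi\|^2+\|\rho\|^2}{(1-\|\pi\|^2)^2}+O(q^{-3})\le-\ln(1-\|\pi\|^2)-\frac T{q^2}+O(q^{-3}).$$
Also $qH(\pi)=qL+O(1)$ and $q[H(\pi)+\alpha\ln(1-\|\pi\|^2)]=L[A-(1-\theta)^2+o(1)]$. Therefore
$$q(\alpha\ln Q-K)\le\Psi-L[A-(1-\theta)^2+o(1)], \tag{9}$$
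where $\Psi=\sum R_{ab}\ln(1/R_{ab})-\Lambda T$.

We show that $\Psi\le O(1)$. Let $B$ be the set of the $k=q-h$ colors with no heavy entry. It contains color 1. Transferring only the heavy diagonal terms, as in (5), gives
$$\Psi\le-k+\sum_{\text{non-heavy}}\varphi_{ab},\qquad \varphi_{ab}=R_{ab}\Big[\ln\frac e{R_{ab}}-\Lambda t'_{ab}\Big],$$
$$t'_{ab}=\tfrac12\big(\theta_a+\theta_b+R_{aa}\mathbf 1_{a\notin B}+R_{bb}\mathbf 1_{b\notin B}\big)-R_{ab}\ge0 .$$
By (3), $\varphi_{ab}\le e^{-\Lambda t'_{ab}}$. There are four kinds of entries.

- If $a,b\notin B$, then $t'_{ab}\ge2-7/L$. These entries contribute at most $O(1)$.
- If exactly one of $a,b$ lies in $B$, then $t'_{ab}\ge1+\theta/3$. There are at most $2qk$ such entries, and they contribute at most $o(k)$.
- If $a,b\in B\setminus\{1\}$, then $t'_{ab}\ge1-R_{ab}$. The convex function $\ln(e/r)-\Lambda(1-r)$ is negative at $r=3/q$ and at $r=1-3/L$. Only entries below $3/q$ can therefore contribute positively, and each gives at most $2/q$. The total is at most $2k^2/q\le0.2k$.
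- The remaining entries lie in row or column 1. There are at most $2k$ of them, of total mass at most 2. By (3) with $\beta=\ln k$, they contribute at most $2\ln k+2$.

Thus $\Psi\le-0.7k+2\ln k+O(1)\le O(1)$. For large $q$, the right side of (9) is negative, uniformly in $\rho$. Since $K\le L$, this proves (8).

*From (8) to positive probability.* The overlaps lie on a lattice of dimension $(q-1)^2$ and spacing $1/N$. By Stirling's formula, an overlap near $\pi\pi^{\mathsf T}$ has probability at most $C_qN^{-(q-1)^2/2}e^{-NK}$. Every overlap has probability at most $e^{-NK}$ times a polynomial in $N$. Pinsker's inequality gives $K\ge\frac12\|\rho-\pi\pi^{\mathsf T}\|^2$.

With (8), a Gaussian sum now shows that $\mathbb EQ^M$ is bounded in $N$. Hence $\mathbb P(Z>0)$ is bounded away from zero. Discarding loops and repeated edges from $G_M$ leaves a graph that is uniform given its number of edges, and w.h.p. loses a vanishing fraction of them. So, at any smaller density, $G$ has an admissible coloring with probability bounded away from zero.

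*From positive to high probability.* We adapt the argument of Achlioptas and Friedgut [12]. It uses the following result of Friedgut [13, Theorem 1.2].

> Suppose an increasing graph property has probability $\mu(p)\in[c,1-c]$ at edge probability $p$, and $p\mu'(p)\le C$. For each $\zeta>0$ there is a balanced graph $\Gamma$ of bounded size, with expected number of copies bounded away from zero, such that conditioning on one specified copy of $\Gamma$ raises the probability to at least $1-\zeta$. The bounds depend only on $c$, $C$ and $\zeta$.

Here "balanced" means that no subgraph has a larger average degree. For $p$ of order $1/N$, every subgraph of $\Gamma$ therefore has average degree at most 2, and $\Gamma$ is 3-colorable.

Let $\mu$ be the probability that no admissible coloring exists. Applying the preceding steps with a slightly smaller $A$, we have $\mu\le1-c$ at some density $\alpha_1>\alpha$. Suppose, after decreasing $c$ if necessary, that $\mu\ge c$ at density $\alpha$ for infinitely many $N$. By the mean value theorem, Friedgut's result applies at some density in $[\alpha,(\alpha+\alpha_1)/2]$.

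At that density, plant $\Gamma$ on a set $U$ and color it with colors 2, 3, 4. W.h.p. $U$ spans no other edge. With probability at least $1-\zeta$, at most a bounded number $r$ of edges leave $U$, and their outer ends are asymptotically independent and uniform. So, with probability at least $1-3\zeta$, all admissible colorings of $G-U$ are destroyed by $r$ constraints $\sigma_{v_i}\ne c_i$ at independent uniform nodes $v_i$.

Replace these constraints by random edges, one constraint at a time. Condition on everything except $v_i$, and suppose that some admissible colorings survive the other constraints. Let $b$ be the fraction of nodes that have color $c_i$ in all of them. The constraint destroys them all with probability $b$. A set of $z$ random edges does so with probability at least $1-(1-b^2)^z$, up to an error that vanishes as $N\to\infty$. For a large constant $z$, this exceeds $b-\zeta/r$ for all $b\in[0,1]$.

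Hence $G-U$ with $rz$ extra random edges has no admissible coloring, with probability at least $1-4\zeta$. This graph can w.h.p. be coupled inside the graph of density $\alpha_1$. For $\zeta<c/5$, this is a contradiction. ∎

***Counting clusters –*** We now prove Theorem 1. The function $I$ is left-continuous. Its jumps are upward and its slope is at least 2, so
$$I(f)-I(u)\ge2(f-u)\qquad(f\ge u). \tag{10}$$

Define $\iota(0)=0$, and $\iota(z)=(\frac12+\sqrt z)^2$ for $0<z\le\frac14$. This function is concave, and $(1-\theta)^2\ge\iota(g(\theta))$. Subject to $z_a\in[0,\frac14]$ and a fixed sum, $\sum_a\iota(z_a)$ is smallest at a vertex of the polytope, where all but at most one coordinate equal $0$ or $\frac14$. Thus $V(\sigma)\ge I(F(\sigma))$.

Let $\mathcal Z(u)$ count the colorings with $F\ge u$. By (4), for each fixed $u\ge0$, w.h.p.
$$\mathcal Z(u)\le e^{nL[A-I(u)+o(1)]}. \tag{11}$$
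By Theorem 2, each cluster counted by $\mathcal N$ contains a coloring with $F\ge(u-2\epsilon)_+$. Equation (11) and left-continuity give the upper bound in Theorem 1, including the case $I(u)>A$.

For the lower bound, we convert existence into a count. The density can be raised from $\alpha$ to $\alpha'$ by adding independent edges. A given coloring survives this with probability at most $C_qe^{-(\alpha'-\alpha)n}$. Therefore, if a fixed set of assignments w.h.p. contains a coloring at density $\alpha'$, then at density $\alpha$ it w.h.p. contains at least
$$e^{(\alpha'-\alpha)n}/N \tag{12}$$
colorings.

Suppose $I(u)<A$. Write $u=j/4+g(\theta)$ with $\theta\in(0,\frac12)\cup\{1\}$, so that $I(u)=j+(1-\theta)^2$. Take any $A'\in(I(u),A)$. Choose $\theta'\in(0,\theta)$ and $A''$ with $(1-\theta')^2<A''<A'-j$. For large $q$,
$$(q-\tfrac12-A')\ln q\le(q-j-\tfrac12-A'')\ln(q-j),\qquad \frac{\theta'N}{q-j}\le\theta n .$$
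Apply Theorem 3 with $q-j$ colors and parameters $A'',\theta'$. It gives a coloring with $F\ge u$ at density $(q-\frac12-A')L$. Using (12) and letting $A'$ decrease to $I(u)$, we get w.h.p.
$$\mathcal Z(u)\ge e^{nL[A-I(u)-o(1)]}. \tag{13}$$

It remains to show that these colorings are spread over many clusters. Fix $0<\zeta<\min(\epsilon,\delta)$. Consider the families of Lemma 3 whose skeletons have $F(\tau^*)\ge u+\zeta$. Since $F$ is bounded, they can be sorted into finitely many ranges $f\le F(\tau^*)<f+\zeta/2$, with $f\ge u+\zeta$.

A coloring is the skeleton of at most $e^{o(nL)}$ families. By (7), (10) and (11), the contribution of one range to $\mathcal Z(u)$ is at most
$$e^{nL[A-I(f)+f+\zeta/2-u+o(1)]}\le e^{nL[A-I(u)-\zeta/2+o(1)]}.$$
This is negligible compared with (13).

The other families contribute at most $e^{nL[\zeta+o(1)]}$ per cluster. Hence at least $e^{nL[A-I(u)-\zeta-o(1)]}$ clusters contain a coloring with $F\ge u$. By Theorem 2, they all have $u(\mathcal C)\ge u-\epsilon$.

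Those with $u(\mathcal C)>u+\epsilon$ number at most $\mathcal Z(u+\epsilon/2)\le e^{nL[A-I(u)-\epsilon+o(1)]}$, which is again negligible. This proves Theorem 1. ∎

Two consequences follow from Theorem 1 and the bound (11). First, w.h.p. the largest cluster has internal entropy
$$s_{\max}=\frac{\ln q}q\Big[\frac{\lfloor A\rfloor}4+\Big(\sqrt{A-\lfloor A\rfloor}-\frac12\Big)_+^2+o(1)\Big].$$
Clusters with entropy of order $(\ln q)/q$ thus disappear at $\alpha=(q-\frac34+o(1))\ln q$, inside the colorable phase.

Second, for fixed $x\ge0$, w.h.p.
$$\frac qL\,\phi(x)=\sup_{u:\,I(u)<A}\,[A-I(u)+xu]+o(1).$$
We have $I(u)\ge4u$, with equality exactly at the multiples of $1/4$. For $A>1$, the limiting potential is therefore constant on $[0,4]$ and has a kink at $x=4$. Its Legendre transform is the line $A-4u$ on $[0,\lfloor A\rfloor/4]$. This overestimates the complexity everywhere on that interval except at the multiples of $1/4$.

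***Generalizations –*** Concavity also fails on a macroscopic range of densities.

**Theorem 4.** *Fix $\xi\in[4/5,1)$ and let $\alpha=\xi q\ln q$. Put $s_0=(1-\xi)\ln q$ and $s_*=q^{-0.59}$. For large $q$, w.h.p.:*

*(a) there are at least $e^{N[s_0-o(s_*)]}$ clusters;*

*(b) at most $e^{N[s_0-(2-o(1))s_*]}$ clusters have $e^{Ns_*}$ or more colorings;*

*(c) some cluster has at least $e^{N[s_0-\ln\ln q-O(1)]}$ colorings.*

By (a) and (b), a concave complexity would have slope at most $-2+o(1)$ beyond $s_*$. It would then be negative beyond $(\frac12+o(1))s_0$, contradicting (c).

*Proof.* Put $m=qs_*=q^{0.41}$ and $\eta=10^{-3}$. We claim that aligned pairs with $D\le2m$ satisfy
$$\Phi\le qs_0-10^{-3}LD+o(m). \tag{14}$$
If $V+V'>100m$, this follows from (5) and (3) with $\beta=2L$.

Otherwise $|J|=O(m)$, by (6). Take $\beta=1.595L$, $1.005L$ and $0.415L$ for types 0, 1 and 2. The terms $e^{-\beta}$ sum to $o(m)$. Since $\Lambda\ge0.8L$, the table gives
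$$\frac{\beta-\Lambda t_{ab}}L\le-10^{-3}+\omega(\theta_a)+\omega(\theta'_b),\qquad \omega(\theta)=\big(0.21-\tfrac4{15}\theta\big)_+ .$$
We have $\theta\,\omega(\theta)\le0.4(1-\theta)^2$, because $\frac23\theta^2-1.01\theta+0.4$ has negative discriminant. The terms in $\omega$ are therefore absorbed by $-\frac\Lambda2(V+V')$. This proves (14).

Call a cluster *wide* if its $D$-diameter exceeds $2m$. Each member of a wide cluster has a partner at a distance in $[m,m+1]$. By (14) and Markov's inequality, w.h.p.
$$\sum_{\mathcal C\text{ wide}}|\mathcal C|\le e^{N(s_0-3s_*)},\qquad \sum_{\mathcal C\text{ not wide}}|\mathcal C|^2\le e^{N[s_0+o(s_*)]}. \tag{15}$$
This gives (b).

By Theorem 3, $G$ is w.h.p. colorable at density $(q-2)\ln q$. By (12), at any smaller density $\alpha$ it w.h.p. has at least
$$\exp\{N[(1-2/q)\ln q-\alpha/q]\}/N \tag{16}$$
colorings. Here this is $e^{N[s_0-o(s_*)]}$. Equation (15) and the Cauchy–Schwarz inequality give (a).

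For (c) we recolor through a spare palette, a device also used in [14]. Split the nodes into $k=\lfloor L\rfloor$ blocks of equal size, up to rounding. Choose $k+1$ disjoint palettes of $r=\lfloor q/(k+1)\rfloor$ colors, one for each block and one spare.

The colorings in which every block uses its own palette all lie in one cluster. Indeed, a block can be copied node by node into the spare palette, and then moved back node by node to any coloring in its own palette.

Each block is a random graph of density $\alpha/k$. Apply (16) to it with $r$ colors. The resulting entropy per node is at least
$$(1-2/r)\ln r-\frac\alpha{kr}=s_0-\ln L-O(1).\qquad∎$$

***Conclusions –*** For large $q$, in the ranges of density stated above, the entropic complexity of random graph coloring cannot be recovered from its potential. Near the threshold, the size of every cluster is determined, on the scale $(\ln q)/q$, by the class sizes that it allows. The large clusters arise from unbalanced colorings, whereas the cavity solutions of [3] are symmetric in the colors.

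For $A>1/4$ the melted clusters hold an exponentially small fraction of the colorings, so they do not affect the total entropy. Nor do they conflict with the concave curve of [3,4], which was derived for $A=O(1/\ln q)$.

Our clusters are connected components, and one of them may contain many pure states. The proofs require $q$ to be large, and they do not resolve internal entropies of order $o((\ln q)/q)$. It remains open to find the smallest $q$ for which concavity fails, and in particular to decide the case $q=3$ studied numerically in [1].
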